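# The accessibility of sets of quantum states and the cost of derandomizing the hit and run algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a constant in the exponent, how many directions are needed to make the three standard convex sets of quantum states accessible. For density matrices of size $N\ge3$ the number lies between $N^{N-1}$ and $CN^N\log N$, so no basis suffices. On $\mathbb C^n\otimes\mathbb C^n$ with $n$ large, it is $\exp(\Theta(n^3\log n))$ for states with positive partial transpose and $\exp(\Theta(n\log n))$ for separable states. Up to a constant factor, the same lower bounds hold for the mixing time of the derandomized hit and run algorithm from the worst starting point, whatever directions it uses.

## 1. Introduction

A convex body is accessible with respect to a finite set of vectors if a bounded number of moves along these vectors, made inside the body, leads from every point to one fixed interior point. Collins, Kousha, Kulik, Szarek and Życzkowski [4] introduced this notion to obtain uniform convergence of hit and run with finitely many directions. They showed that $(2d+1)^d+d$ vectors suffice in $\mathbb R^d$. For the set of quantum states they stated that the $d$ vectors of the Bloch basis are enough, and they suggested using the algorithm to sample states with positive partial transpose (PPT states). A version of hit and run on the PPT states was later studied in [13].

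We ask for the least number $\operatorname{acc}(X)$ of vectors that these sets require. The answers are as follows, for $N\ge3$ and large $n$.

| $X$ | $d$ | $\operatorname{acc}(X)$ | order of $\log\operatorname{acc}(X)$ |
|---|---|---|---|
| separable states on $\mathbb C^n\otimes\mathbb C^n$ | $n^4-1$ | $\exp(\Theta(n\log n))$ | $d^{1/4}\log d$ |
| all states on $\mathbb C^N$ | $N^2-1$ | from $N^{N-1}$ to $CN^N\log N$ | $d^{1/2}\log d$ |
| PPT states on $\mathbb C^n\otimes\mathbb C^n$ | $n^4-1$ | $\exp(\Theta(n^3\log n))$ | $d^{3/4}\log d$ |

The lower bounds allow any number of moves, including moves along the boundary. The upper bounds use polynomially many moves. The second row disproves the statement about the Bloch basis in Section 5.2 of the arXiv version of [4]. The third row is our main result, Theorem 4.2. It shows that the PPT set, an intersection of just two congruent copies of the set of all states, needs far more directions than either copy.

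Accessibility is close to the classical illumination and X-ray problems (see [3]), and our proofs give the same bounds for the illumination numbers of the three sets. Gorodzha's recent covering theorem [5] yields $\operatorname{acc}(X)\le 2^{d+O(\log d)}$ for every convex body. The nearest results on quantum states that we know are those of Aubrun and Szarek [1] on approximation by polytopes, and the first two upper bounds use nets in the same way as they do. We know of no earlier lower bounds of the above kind for these sets.

Section 2 fixes the terminology. Section 3 treats all states and separable states, and Section 4 treats PPT states. In Section 5 we deduce lower bounds on the convergence time of the algorithm.

## 2. Accessibility and blocking of convex bodies

**Definition.** A convex body $X\subset\mathbb R^d$ is **accessible** in $k$ steps with respect to $e_1,\dots,e_l$ if some $x_*\in\operatorname{int}X$ can be reached from each $x\in X$ by at most $k$ moves parallel to these vectors, each ending in $\operatorname{int}X$. Let $\operatorname{acc}(X)$ be the least $l$ for which this holds with some vectors and some $k$.

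**Definition.** A nonzero vector $e$ is **free** at $x\in X$ if $x+te\in X$ for some real $t\ne0$. The body $X$ is **$p$-blocking** if for every list $e_1,\dots,e_l$ of nonzero vectors, repetitions allowed, there is a boundary point at which at most $pl$ of them are free.

Accessibility requires a free vector at every boundary point, even if moves along the boundary are permitted. Hence a $p$-blocking body satisfies $\operatorname{acc}(X)\ge1/p$. Upper bounds will come from the following lemma.

**Lemma 2.1.** *Let $\operatorname{diam}X\le2$ and $B(x_*,\delta)\subset X$. Suppose that from each $x\in X$ at most one move, along one of $l$ given vectors, leads to a point $y$ with $B(y,\delta)\subset X$. Then $X$ is accessible in $1+d\lceil4/\delta\rceil$ steps with respect to $l+d$ vectors.*

*Proof.* Add an orthonormal basis to the given vectors. By convexity, $X$ contains the $\delta$-ball around every point of $[y,x_*]$. Cut this segment into pieces of length at most $\delta/2$ and cross each piece by $d$ coordinate moves. ∎

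Let $\Omega_N$ be the set of positive semidefinite $N\times N$ matrices of trace one. Directions in $\Omega_N$ are traceless Hermitian matrices. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms. Balls and Lipschitz constants refer to $\|\cdot\|_2$ unless stated otherwise. Projections are orthogonal, and $P^\perp=I-P$.

For $N=n^2$, let $M^\Gamma$ be the transpose of $M$ in the second factor of $\mathbb C^n\otimes\mathbb C^n$. The map $\Gamma$ is a trace preserving, self-adjoint isometry for $\|\cdot\|_2$. Put
$$\mathrm{PPT}_n=\{\rho\in\Omega_N:\rho^\Gamma\ge0\},$$
and let $\mathrm{Sep}_n\subset \mathrm{PPT}_n$ be the convex hull of the pure product states. Gurvits and Barnum [6] proved that, within the Hermitian matrices of trace one,
$$B(I/N,1/N)\subset\mathrm{Sep}_n.\tag{2.1}$$
We always apply Lemma 2.1 with $x_*=I/N$. The letters $c,C$ denote positive absolute constants.

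## 3. Quantum states and separable states

If $H$ is free at a pure state $\psi\psi^*$, then $H$ or $-H$ is nonnegative as a quadratic form on $\psi^\perp$. A nonzero traceless matrix that is nonnegative on a hyperplane has exactly one negative eigenvalue. After positive scaling, in its eigenbasis $v_1,\dots,v_N$ it is
$$H=\operatorname{diag}(h_1,\dots,h_{N-1},-1),\qquad h_1\ge\dots\ge h_{N-1}\ge0,\quad\sum h_i=1.\tag{3.1}$$

**Lemma 3.1.** *Let $H$ be as in (3.1) and let $\psi$ be a uniform unit vector in $\mathbb C^N$. The probability that $H\ge0$ on $\psi^\perp$ is at most $N^{1-N}$. It is zero if some $h_i$ vanishes.*

*Proof.* Almost surely all coordinates of $\psi$ are nonzero. If $h_i=0$, the form is negative at $\bar\psi_Nv_i-\bar\psi_iv_N\in\psi^\perp$.

Otherwise put $s=\sum_{i<N}|\psi_i|^2/h_i$. The vector $(\psi_1/h_1,\dots,\psi_{N-1}/h_{N-1},-s/\bar\psi_N)$ lies in $\psi^\perp$, and the form takes the value $s-s^2/|\psi_N|^2$ on it. So we need $s\le|\psi_N|^2$. The numbers $|\psi_i|^2$ are proportional to independent standard exponential variables $\xi_i$, and
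$$\mathbb P\Big(\xi_N\ge\sum_{i<N}\xi_i/h_i\Big)=\prod_{i<N}\frac{h_i}{1+h_i}\le N^{1-N}$$
by concavity of $\log(h/(1+h))$. ∎

**Theorem 3.1.** *For $N\ge3$ the set $\Omega_N$ is $N^{1-N}$-blocking, and*
$$N^{N-1}\le\operatorname{acc}(\Omega_N)\le CN^N\log N.$$

*Proof.* Since $N\ge3$, at most one of $\pm H$ has $N-1$ positive eigenvalues. By Lemma 3.1, each direction is free at a random pure state with probability at most $N^{1-N}$. Averaging proves the blocking property.

For the upper bound, give the pure states the metric $\|\varphi\varphi^*-\psi\psi^*\|=(1-|\langle\varphi,\psi\rangle|^2)^{1/2}$. A ball of radius $s\le1$ has measure $s^{2N-2}$. Take $s=(1-1/N)/\sqrt N$. By volume comparison there is an $s/N$-net of size $\exp(O(N\log N))$. A ball of radius $(1-1/N)s$ has measure at least $e^{-4}N^{1-N}$, so $CN^N\log N$ random balls of this radius cover the net with positive probability. Their centres $\varphi$ form an $s$-net. We use the directions $H_\varphi=I/N-\varphi\varphi^*$.

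Any state satisfies $\rho\ge\psi\psi^*/N$ for a top eigenvector $\psi$. Choose a centre $\varphi=\alpha\psi+w$ with $w\perp\psi$ and $|w|\le s$. Then
$$\varphi\varphi^*\le(1+N)\psi\psi^*+(1+1/N)ww^*\le(1+N)\psi\psi^*+(N^{-1}-N^{-2})I.$$
Hence $\rho+H_\varphi/(N^2+N)\ge I/(2N^4)$, and Lemma 2.1 applies. ∎

Since $N^{N-1}>N^2-1$, no basis makes $\Omega_N$ accessible for $N\ge3$. The argument in [4, Section 5.2] assumes that deleting Bloch coordinates preserves positivity. This fails for the pure state of size $3$ with all entries $1/3$: deleting the entries $(1,2)$ and $(2,1)$ makes its determinant negative.

**Theorem 3.2.** *For large $n$ the set $\mathrm{Sep}_n$ is $e^{-cn\log n}$-blocking, and*
$$e^{cn\log n}\le\operatorname{acc}(\mathrm{Sep}_n)\le e^{Cn\log n}.$$

*Proof.* Let $\psi=a\otimes b$ with $a,b$ independent and uniform, and let $H$ be as in (3.1). Put $r=\lfloor n/2\rfloor$ and $E=\operatorname{span}(v_1,\dots,v_{r-1},v_N)$. Let $w$ be the component of $\psi$ orthogonal to $E$. At the vector $\bar\psi_Nw-|w|^2v_N\in\psi^\perp$ the form is at most $|w|^2/r-|w|^4$. Thus $H\ge0$ on $\psi^\perp$ forces $|w|^2\le1/r$.

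In that case $a$ is within squared distance $1/r$ of $(I\otimes b^*)E$, a space of dimension at most $r$ that is independent of $a$. The squared distance from $a$ to a fixed $r$-dimensional space has law $\mathrm{Beta}(n-r,r)$. So this event has probability at most $2^nr^{-(n-r)}$. Counting both signs of a direction and averaging gives the lower bound.

For the upper bound, take a $1/(2N)$-net of pure product states $\varphi\varphi^*$, of size at most $(CN)^{4n}$, and the directions $H_\varphi$. By Carathéodory's theorem, each $\rho\in\mathrm{Sep}_n$ has a decomposition in which some pure product state $\psi\psi^*$ has weight $t\ge N^{-2}$. For the nearest point of the net,
$$\rho+tH_\varphi=(\rho-t\psi\psi^*)+t(I/N+\psi\psi^*-\varphi\varphi^*).$$
By (2.1), Lemma 2.1 applies with $\delta=1/(2N^3)$. ∎

## 4. States with positive partial transpose

Throughout this section $N=n^2$ and $n$ is sufficiently large.

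### 4.1. The upper bound

The directions come from differentiating a local filtering operation. They depend on only one block row of the state.

**Proposition 4.1.** *We have $\operatorname{acc}(\mathrm{PPT}_n)\le n(9n^3)^{2n^3}+n^4$.*

*Proof.* Let $\rho\in\mathrm{PPT}_n$. One of the $n$ coordinate projections $\Pi=|a\rangle\langle a|\otimes I$ has $\tau=\operatorname{Tr}\Pi\rho\ge1/n$. Put $H=2\tau I/N-\Pi\rho-\rho\Pi$. Then
$$\rho+H/N=(I-\Pi/N)\rho(I-\Pi/N)+(2\tau I-\Pi\rho\Pi)/N^2\ge n^{-5}I.$$
Multiplication by $\Pi$ commutes with $\Gamma$, so the partial transpose satisfies the same inequality.

The matrix $H$ is the traceless part of $-\Pi\rho-\rho\Pi$. Hence $\|H\|_2\le2$, and for fixed $\Pi$ it lies in a fixed real space of dimension at most $2n^3$. The ball of radius $2$ in that space has a $1/(2n^3)$-net of size at most $(9n^3)^{2n^3}$. Use the union of these $n$ nets in Lemma 2.1, with $\delta=n^{-5}/2$. ∎

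For the lower bound we build a PPT state $\rho$ such that $\rho$ and $\rho^\Gamma$ vanish on two independent random subspaces of dimension proportional to $n^2$. We then show that a direction leading from $\rho$ into the body cannot have its negative part concentrated on fewer than $cn$ eigenvalues, on the side where its trace norm is larger. For a fixed direction, this leaves a probability of at most $\exp(-cn^3\log n)$.

### 4.2. Random projections

We recall the tools needed. Let $P$ be uniformly distributed among projections of rank $D$ in $\mathbb C^N$. If $f$ is an $L$-Lipschitz real function of $P$, or of two independent copies of $P$, then [10, Chapter 5]
$$\mathbb P\big(|f-\mathbb Ef|>CLu/\sqrt N\big)\le2e^{-u^2}.\tag{4.1}$$
If $f$ is $L$-Lipschitz only on an event $\mathcal E$ of probability at least $1/2$, we apply (4.1) to a Lipschitz extension. For $u\ge1$ this gives
$$\mathbb P\big(\mathcal E\cap\{|f-\mathbb E[f\mid\mathcal E]|>CLu/\sqrt N\}\big)\le2e^{-u^2}.\tag{4.2}$$

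Let $\mathcal S$ be a set of Hermitian matrices with $\|M\|_2\le1$. Its Gaussian width is $w(\mathcal S)=\mathbb E\sup_{M\in\mathcal S}\langle g,M\rangle$, where $g$ is standard Gaussian. By (4.1) and Talagrand's comparison theorem [14, Section 8.6], with probability at least $1-2e^{-u^2}$,
$$\sup_{M\in\mathcal S}\Big|\operatorname{Tr}MP-\frac DN\operatorname{Tr}M\Big|\le C\,\frac{w(\mathcal S)+u}{\sqrt N}.\tag{4.3}$$
By the Sudakov–Fernique inequality, an $L$-Lipschitz map increases Gaussian width by a factor of at most $L$. The trace norm unit ball of $r\times r$ matrices has width at most $C\sqrt r$. The set of pure product states has width at most $C\sqrt n$.

We also use the following estimate of Haagerup and Thorbjørnsen [7, Theorem 3.3].

**Theorem 4.1.** *Let $a_i$ be rectangular matrices with $\sum a_i^*a_i\le I$ and $\sum a_ia_i^*\le I$. Let $Y_i$ be independent $n\times n$ matrices with independent centred complex Gaussian entries of variance $1/n$. Then $A=\sum a_i\otimes Y_i$ satisfies $\mathbb E\exp(tA^*A)\le e^{4t+4t^2/n}I$ for $0\le t\le n/2$.*

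Fix a small constant $\kappa_0>0$, to be chosen in Proposition 4.2. Put
$$D=n\lfloor\kappa_0n\rfloor,\qquad\kappa=D/N,\qquad\theta=32\sqrt\kappa.$$
Constants $C$ do not depend on $\kappa_0$. From now on $P,Q$ are independent uniform projections of rank $D$.

The map $\mathcal T_PM=M-P^\perp MP^\perp$ is an orthogonal projection in the Hilbert–Schmidt space. Let $|M|_\otimes$ be the maximum of $|M\varphi|$ over unit product vectors $\varphi$.

**Lemma 4.1.** *With probability tending to one,*
$$|P|_\otimes\le\theta,\qquad|Q|_\otimes\le\theta,\qquad\|\mathcal T_Q\Gamma\mathcal T_P\|_{2\to2}\le\theta.$$

*Proof.* By (4.3), with probability tending to one, $|P|_\otimes^2$ and $|Q|_\otimes^2$ are at most $2\kappa$. In particular both partial traces of $Q$ are at most $2\kappa nI$.

Identify matrices with vectors in $(\mathbb C^n)^{\otimes4}$, so that $\Gamma$ exchanges factors $2$ and $4$. With subscripts indicating the factors acted on,
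$$\mathcal T_P=P_{12}+P^{\mathsf T}_{34}(1-P_{12}),\qquad\Gamma\mathcal T_Q\Gamma=Q_{14}+(1-Q_{14})Q^{\mathsf T}_{32}.$$
The required norm is therefore at most a sum of four norms of products. Each product involves two independent uniform projections sharing exactly one factor. It suffices to show that $\|P_{12}Q_{13}\|\le8\sqrt\kappa$ with probability tending to one.

Condition on $Q$ and write $Q=WW^*$, where $W=\sum_a|a\rangle\otimes W_a$ is an isometry. Then $\sum W_a^*W_a=I$ and $\sum W_aW_a^*\le2\kappa nI$. Realize $P$ as the projection onto the range of $G^*$, where $G$ is a $\kappa n\times n$ array of independent Gaussian blocks $Y_{sa}$ as in Theorem 4.1. The usual bound on the least singular value of a Gaussian matrix gives $G^*G\ge(n/4)P$ with probability tending to one. On this event,
$$\|P_{12}Q_{13}\|^2\le\frac4n\Big\|\sum_{s,a}(|s\rangle\otimes W_a)\otimes Y_{sa}\Big\|^2=8\kappa\|A\|^2,$$
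where $A$ has coefficients $(2\kappa n)^{-1/2}|s\rangle\otimes W_a$. These satisfy the hypotheses of Theorem 4.1. Taking $t=n/2$ and applying Markov's inequality to the trace, we get $\mathbb P(\|A\|^2\ge8)\le Dne^{-n}$. ∎

### 4.3. A state with prescribed kernels

For a unit vector with Schmidt decomposition $\psi=\sum s_i\,a_i\otimes b_i$, put
$$\Psi=(\psi\psi^*)^\Gamma=\sum_{i,j}s_is_j(a_i\otimes\bar b_j)(a_j\otimes\bar b_i)^*.$$
Then $\Psi^2$ is a convex combination of pure product states, so
$$\|M\Psi\|_2\le|M|_\otimes.\tag{4.4}$$
Inspecting the blocks of $\Psi$, which have size at most two, also gives $\pm\Psi\le\operatorname{Tr}_2(\psi\psi^*)\otimes I$. Here $\operatorname{Tr}_2$ is the trace over the second factor. By linearity,
$$\pm\sigma^\Gamma\le(\operatorname{Tr}_2\sigma)\otimes I\qquad\text{for }\sigma\ge0.\tag{4.5}$$

We correct the identity matrix by a series of alternating projections. Corrections of the identity are used in a similar spirit in ellipsoid fitting [2]. The norm of our first term, $P^\Gamma$, was estimated by Montanaro [11].

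**Proposition 4.2.** *If $\kappa_0$ is small enough, then with probability tending to one there is $\rho\in\mathrm{PPT}_n$ with $\rho P=0$ and $\rho^\Gamma Q=0$.*

*Proof.* Assume $\theta\le1/8$. Let $P_1,P_2,\dots$ be the sequence $P,Q,P,Q,\dots$. Define $\Phi_j=\Gamma\mathcal T_{P_j}$ and the Hermitian matrices
$$M_0=I,\qquad M_j=\Phi_jM_{j-1}.$$
Let $\mathcal E_0$ be the event of Lemma 4.1. On it, a product of $s\ge1$ consecutive maps $\Phi_j$ has norm at most $\theta^{s-1}$. Since $\Phi_1I=\Phi_1P$ and $\|P\|_2\le\theta\sqrt N$,
$$\|M_j\|_2\le\theta^j\sqrt N.\tag{4.6}$$
Put
$$\mathcal E_j=\mathcal E_{j-1}\cap\{|M_j|_\otimes\le9\theta\,4^{-j},\ \|M_j\|\le4^{-j}\}.$$
We claim that $\mathbb P(\mathcal E_{j-1}\setminus\mathcal E_j)\le4e^{-n}$ whenever $\mathbb P(\mathcal E_{j-1})\ge1/2$.

*Means.* Conjugate $P$ by a product unitary $U_1\otimes U_2$ and $Q$ by $U_1\otimes\bar U_2$. This preserves all the events and conjugates $M_j$ by one of these two unitaries. Thus the conditional means of $M_j$ and $M_j^2$ on $\mathcal E_{j-1}$ are scalar matrices. By (4.6) their norms are at most $\theta^j$ and $\theta^{2j}$.

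*Product vectors.* Take two pairs $(P,Q)$ and $(P',Q')$ in $\mathcal E_{j-1}$, and put $h=\|P-P'\|_2+\|Q-Q'\|_2$. We have $\|(\Phi_i-\Phi_i')M\|_2\le2h\|M\|$ and
$$M_j-M_j'=\sum_{i=1}^j\Phi_j\cdots\Phi_{i+1}(\Phi_i-\Phi_i')M_{i-1}'.$$
Summing a geometric series gives
$$\|M_j-M_j'\|_2\le72\cdot4^{-j}h.\tag{4.7}$$
Apply (4.2) with $u=C\sqrt n$ to $|M_j(a\otimes b)|$, where $a,b$ run through a $1/4$-net of the unit sphere. There are at most $9^{4n}$ pairs. Outside a subset of $\mathcal E_{j-1}$ of probability at most $2e^{-n}$,
$$|M_j|_\otimes\le2\theta^j+C4^{-j}n^{-1/2}\le9\theta\,4^{-j}.$$

*All vectors.* For a unit vector $\psi$ consider
$$f=\langle\psi,M_j\psi\rangle=\operatorname{Tr}(\mathcal T_{P_j}(\Psi)M_{j-1}).$$
We show that $f$ is $C\theta4^{-j}$-Lipschitz on $\mathcal E_{j-1}$, which gains a factor $\theta$ over (4.7). Put $\Delta=P_j-P_j'$.

For $j=1$, the identity $\Delta=P\Delta+\Delta P'$ and (4.4) give $|f-f'|=|\operatorname{Tr}\Psi\Delta|\le2\theta h$. For $j\ge2$,
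$$f-f'=\operatorname{Tr}\big(\mathcal T_{P_j}(\Psi)(M_{j-1}-M'_{j-1})\big)+\operatorname{Tr}\big((\Delta\Psi P_j'^\perp+P_j^\perp\Psi\Delta)M'_{j-1}\big).$$
By (4.4), $\|\mathcal T_{P_j}\Psi\|_2\le2\theta$, so (4.7) bounds the first term by $C\theta4^{-j}h$. The second term obeys the same bound, because
$$\|\Psi P_j'^\perp M'_{j-1}\|_2\le|M'_{j-1}|_\otimes+|P_j'|_\otimes\|M'_{j-1}\|\le10\theta\,4^{1-j},$$
and likewise with $P_j$ in place of $P_j'$.

Now apply (4.2) with $u=C\sqrt N$ on a $1/4$-net of at most $9^{2N}$ vectors $\psi$. Outside a subset of probability at most $2e^{-N}$,
$$\|M_j\|\le2\theta^j+C\theta4^{-j}\le4^{-j}.$$
The last inequality holds for all $j$ once $\kappa_0$ is small enough, and we fix such a $\kappa_0$. The claim follows.

*The state.* By induction $\mathbb P(\mathcal E_n)\to1$. For $j>n$, the bound $\|M_j\|\le4^{-j}$ follows directly from (4.6). So with probability tending to one it holds for all $j$, and also for the sequence $\tilde M_j$ obtained by exchanging $P$ and $Q$. Set
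$$x=\tilde M_1-M_2+\tilde M_3-\cdots,\qquad y=M_1-\tilde M_2+M_3-\cdots.$$
Then $\|x\|,\|y\|\le1/3$, and $y^\Gamma=\mathcal T_P(I-x)$, $x^\Gamma=\mathcal T_Q(I-y)$. The matrix $\sigma=I-x-y^\Gamma$ therefore satisfies
$$\sigma=P^\perp(I-x)P^\perp\ge0,\qquad\sigma^\Gamma=Q^\perp(I-y)Q^\perp\ge0.$$
It is nonzero, and we take $\rho=\sigma/\operatorname{Tr}\sigma$. ∎

### 4.4. Free directions at this state

Let $\varepsilon>0$ be a constant, sufficiently small in terms of $\kappa_0$. Constants $C$ do not depend on it. Put
$$m=\lfloor\varepsilon n\rfloor,\qquad q=\lfloor\varepsilon^3m\rfloor,\qquad q_0=\lfloor\varepsilon q\rfloor.$$
Write $\|M\|_{(q)}$ for the Ky Fan norm, the sum of the $q$ largest singular values. It satisfies
$$\|AMB\|_{(q)}\le\|A\|\,\|M\|_{(q)}\|B\|,\qquad\|AB\|_{(q)}\le\|A\|_2\|B^*B\|_{(q)}^{1/2},$$
and $|\operatorname{Tr}MY|\le\|M\|_{(q)}\|Y\|$ when $\operatorname{rank}Y\le q$.

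Fix an $\varepsilon$-net $\mathcal N$, in operator norm, of the rank $m$ projections on $\mathbb C^n$. A volume argument for $n\times m$ isometries allows $|\mathcal N|\le(C/\varepsilon)^{2mn}$.

The next lemma is in the spirit of the majorization criterion for PPT states [8], but it does not assume positivity.

**Lemma 4.2.** *If $H$ is Hermitian and $\|H\|_1,\|H^\Gamma\|_1\le1$, there are $\Pi_1,\Pi_2\in\mathcal N$ with*
$$\|(\Pi_1^\perp\otimes I)H(\Pi_1^\perp\otimes I)\|_{(q)}\le5\varepsilon,\qquad\|(I\otimes\Pi_2^\perp)H(I\otimes\Pi_2^\perp)\|_{(q)}\le5\varepsilon.$$

*Proof.* The two partial transposes differ by a full transpose, so by symmetry we need only find $\Pi_1$. We omit the factor $\otimes I$.

Let $\Pi$ project onto the top $m$ eigenvectors of $\operatorname{Tr}_2|H|$. The remaining eigenvalues are at most $1/m$. Write $\|\Pi^\perp H\Pi^\perp\|_{(q)}=\operatorname{Tr}HY$, where $Y=\Pi^\perp Y\Pi^\perp$ is a Hermitian contraction of rank at most $q$. Let $\Lambda\le\Pi^\perp$ be the spectral projection of $\operatorname{Tr}_2|Y|$ for eigenvalues above $\varepsilon$. Its rank is at most $q/\varepsilon$.

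Applying (4.5) to $\Lambda^\perp Y_\pm\Lambda^\perp$, where $Y_\pm$ are the positive and negative parts of $Y$, gives $\|(\Lambda^\perp Y\Lambda^\perp)^\Gamma\|\le\varepsilon$. Hence $|\operatorname{Tr}H\Lambda^\perp Y\Lambda^\perp|\le\varepsilon$. By Cauchy–Schwarz,
$$\|H-\Lambda^\perp H\Lambda^\perp\|_1\le2\|\Lambda H\|_1\le2(\operatorname{Tr}\Lambda|H|)^{1/2}\le2\sqrt{q/(\varepsilon m)}\le2\varepsilon.$$
Thus $\operatorname{Tr}HY\le3\varepsilon$. Replacing $\Pi$ by a nearest element of $\mathcal N$ costs at most $2\varepsilon$. ∎

To a pair $\Pi_1,\Pi_2\in\mathcal N$ we attach the projections
$$Z=\Pi_1\otimes\Pi_2,\qquad R=\Pi_1^\perp\otimes\Pi_2^\perp,\qquad S=I-R,$$
and the projection $P_R$ onto $\operatorname{ran}P\cap\operatorname{ran}R$. Note that $Z\le S$ and $\operatorname{rank}S\le2\varepsilon N$. For a matrix $K$ put $F(K)=(|K|-I/q)_+$, where $|K|=(K^*K)^{1/2}$.

**Definition.** The projection $P$ is **regular** if, for every pair in $\mathcal N$,
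$$SPS\ge\tfrac\kappa2S\tag{4.8}$$
and
$$\operatorname{Tr}F(K)P_R\ge\tfrac\kappa2\operatorname{Tr}F(K)-\varepsilon^{1/3}\quad\text{whenever }K=ZKR,\ \|K^\Gamma\|_1\le1.\tag{4.9}$$

**Lemma 4.3.** *The projection $P$ is regular with probability tending to one.*

*Proof.* Fix a pair and take $u=\varepsilon^{3/8}\sqrt N$ in (4.3). For sets of width at most $C\sqrt{\varepsilon N}$, in ambient dimension at least $N/4$, the deviation is then at most $\varepsilon^{1/3}\le\kappa/2$. Applying this to the pure states on $\operatorname{ran}S$ gives (4.8).

If $K=ZKR$, then
$$K^\Gamma=(\Pi_1\otimes\Pi_2^{\perp\mathsf T})K^\Gamma(\Pi_1^\perp\otimes\Pi_2^{\mathsf T}).$$
So $K^\Gamma$ maps between two fixed spaces of dimension $m(n-m)\le\varepsilon N$. The matrices $K$ in (4.9) therefore form a set of width at most $C\sqrt{\varepsilon N}$.

A real $1$-Lipschitz function acts on Hermitian matrices as a $1$-Lipschitz map for $\|\cdot\|_2$. Applying $t\mapsto(|t|-1/q)_+$ to $\left(\begin{smallmatrix}0&K\\K^*&0\end{smallmatrix}\right)$ shows that $F$ is $\sqrt2$-Lipschitz. Hence the matrices $F(K)$ also form a set of width at most $C\sqrt{\varepsilon N}$. They are supported on $\operatorname{ran}R$ and satisfy $\|F(K)\|_2\le1$.

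The projection $P_R$ is uniform in $\operatorname{ran}R$, almost surely of rank $D-\operatorname{rank}S\ge\kappa N/2$. So (4.3), applied in $\operatorname{ran}R$, gives (4.9). The total failure probability is at most $4(C/\varepsilon)^{4\varepsilon N}\exp(-\varepsilon^{3/4}N)$, which tends to zero for small $\varepsilon$. ∎

**Lemma 4.4.** *Let $P$ be regular. Let $H$ be Hermitian with $\|H\|_1,\|H^\Gamma\|_1\le1$ and $PHP\ge0$. Then $\operatorname{Tr}HY\ge-\kappa/8$ for every projection $Y$ of rank at most $q_0$.*

*Proof.* Take the pair given by Lemma 4.2 and write
$$H=SHS+K+K^*+J,\qquad K=ZHR.$$
The matrix $J$ is the sum of $RHR$, $(\Pi_1\otimes\Pi_2^\perp)HR$, $(\Pi_1^\perp\otimes\Pi_2)HR$ and the adjoints of the last two. Each is a block of one of the matrices in Lemma 4.2. Hence $\|RHR\|_{(q)}\le5\varepsilon$ and $\|J\|_{(q)}\le25\varepsilon$.

We first bound $K$. With $B=(PHP)^{1/2}$,
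$$\|PHP_R\|_{(q)}=\|B\cdot BP_R\|_{(q)}\le\|B\|_2\|P_RHP_R\|_{(q)}^{1/2}\le\sqrt{5\varepsilon}.$$
Put $V=PS(SPS)^{-1}$, with the inverse taken on $\operatorname{ran}S$. Then $PV=V$ and $SV=S$, and (4.8) gives $\|V\|^2\le2/\kappa$. Since $K=V^*PK$ and $KP_R=(H-J)P_R$,
$$\|KP_R\|_{(q)}\le\sqrt{2/\kappa}\,(\sqrt{5\varepsilon}+25\varepsilon).$$

As $\|K\|_1\le1$, the matrix $F(K)$ has rank at most $q$. By polar decomposition, $F(K)=AK$ for a contraction $A$ of rank at most $q$. Thus $\operatorname{Tr}F(K)P_R\le\|KP_R\|_{(q)}$. Also $K^\Gamma$ is a block of $H^\Gamma$, so (4.9) applies. It gives $\operatorname{Tr}F(K)\le C\kappa^{-3/2}\varepsilon^{1/3}$. Since $\|K\|_{(q_0)}\le q_0/q+\operatorname{Tr}F(K)$, we obtain
$$\gamma:=\|H-SHS\|_{(q_0)}\le C\kappa^{-3/2}\varepsilon^{1/3}.$$

Finally, $VYV^*$ is positive semidefinite, supported on $\operatorname{ran}P$, and of rank at most $q_0$. Therefore
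$$0\le\operatorname{Tr}HVYV^*\le\operatorname{Tr}SHSY+2\gamma/\kappa\le\operatorname{Tr}HY+(1+2/\kappa)\gamma.$$
For small $\varepsilon$ the last term is at most $\kappa/8$. ∎

We now fix $\varepsilon$. Then $q_0D\ge cn^3$.

**Lemma 4.5.** *For each fixed nonzero traceless Hermitian $H$,*
$$\mathbb P\big(P,Q\text{ regular},\ PHP\ge0,\ QH^\Gamma Q\ge0\big)\le e^{-cn^3\log n}.$$

*Proof.* By scaling, and exchanging $(H,P)$ with $(H^\Gamma,Q)$ if necessary, assume $\|H^\Gamma\|_1\le\|H\|_1=1$. Then $\operatorname{Tr}H_\pm=1/2$. By Lemma 4.4, either the event is empty or any at most $q_0$ eigenvalues of $H$ sum to at least $-\kappa/8$. The latter is a deterministic property of $H$. We assume it and bound $\mathbb P(PHP\ge0)$. Put $\mu=N^{-9/10}$.

*Case 1: at least $q_0$ eigenvalues are at most $-\mu$.* Work in an eigenbasis of $H$. Realize $\operatorname{ran}P$ as the range of an $N\times D$ standard complex Gaussian matrix $G$. The event $\|G\|\le3\sqrt N$ is independent of $P$ and has probability at least $1/2$, so imposing it costs a factor of at most $2$. On it, $B=G^*H_+G$ has trace at most $5N$.

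Choose $q_0$ rows $g$ of $G$ belonging to eigenvalues at most $-\mu$. They are independent of each other and of $B$. If $PHP\ge0$, each of them satisfies $\mu g^*g\le B$. This confines $g$ to an ellipsoid of volume $\pi^D\det(B/\mu)/D!$. The Gaussian density is at most $\pi^{-D}$. So, given $B$ with $\operatorname{Tr}B\le5N$, the probability for one row is at most
$$\frac{\det(B/\mu)}{D!}\le\Big(\frac{5eN}{\mu D^2}\Big)^D.$$
Consequently,
$$\mathbb P(PHP\ge0)\le2\big(5e\kappa^{-2}N^{-1/10}\big)^{q_0D}\le e^{-cn^3\log n}.$$

*Case 2: fewer than $q_0$ eigenvalues are at most $-\mu$.* Let $E$ be the spectral subspace of $H$ for $(-\mu,\mu)$, and let $H_0=H|_E$. The codimension $r$ of $E$ is at most $N^{9/10}$, and
$$\operatorname{Tr}H_0\le\kappa/8,\qquad\operatorname{Tr}(H_0)_-\ge1/2-\kappa/8,\qquad\|H_0\|_2^2\le\mu.$$
The projection $P_0$ onto $E\cap\operatorname{ran}P$ is uniform of rank $D_0=D-r$ in a space of dimension $N_0=N-r$. By unitary invariance, for matrices $M$ on $E$,
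$$\mathbb E\,P_0MP_0=\alpha M+\beta(\operatorname{Tr}M)I/N_0.$$
Evaluating at $I$ gives $\alpha+\beta=D_0/N_0\le\kappa$. Taking the trace of this linear map gives $\alpha N_0^2+\beta=D_0^2$. Hence $\alpha=\kappa^2+o(1)$ and $\beta\ge0$.

Let $Y$ be the negative spectral projection of $H_0$, and put $f=\operatorname{Tr}P_0H_0P_0Y$. Then
$$\mathbb Ef\le-\alpha(1/2-\kappa/8)+\beta\kappa/8\le-\kappa^2/4.$$
The function $f$ is $2\sqrt\mu$-Lipschitz in $P_0$, and $PHP\ge0$ implies $f\ge0$. By (4.1) the probability is at most $2e^{-cN/\mu}=2\exp(-cn^{19/5})$, which is smaller than required. ∎

We can now prove the main result.

**Theorem 4.2.** *For large $n$ the set $\mathrm{PPT}_n$ is $e^{-cn^3\log n}$-blocking, and*
$$e^{cn^3\log n}\le\operatorname{acc}(\mathrm{PPT}_n)\le e^{Cn^3\log n}.$$

*Proof.* The upper bound is Proposition 4.1. Let $\mathcal G$ be the event that $P,Q$ are regular and the state $\rho$ of Proposition 4.2 exists. Then $\mathbb P(\mathcal G)\ge1/2$. The state $\rho$ is singular, so it is a boundary point.

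If $e_i$ is free at $\rho$, one of the matrices $H=\pm e_i$ satisfies both $PHP\ge0$ and $QH^\Gamma Q\ge0$. By Lemma 4.5, the expected number of free vectors among $e_1,\dots,e_l$, conditional on $\mathcal G$, is at most $4le^{-cn^3\log n}$. Some outcome has at most this many. Decreasing $c$ absorbs the factor $4$. ∎

## 5. Lower bounds on the convergence time of the algorithm

Given nonzero vectors $e_1,\dots,e_l$, the algorithm of [4] draws an index $i$ uniformly and moves from $x$ to a uniform point of the chord $(x+\mathbb Re_i)\cap X$. If the chord is a single point, it stays at $x$. Let $T$ be the transition kernel and $\pi$ the uniform measure on $X$. We use the distance $d_{TV}(\nu,\pi)=\sup_A|\nu(A)-\pi(A)|$.

**Proposition 5.1.** *If $X$ is $p$-blocking with $p<1$, then for every list of directions and every $t\ge1$,*
$$\sup_{x\in\operatorname{int}X}d_{TV}(T^t(x,\cdot),\pi)\ge(1-p)^t.$$

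*Proof.* Choose $x_0$ at which at most $pl$ of the vectors are free, and let $U$ be an open neighbourhood of $x_0$. If $e_i$ is not free at $x_0$, the chord through $x$ in direction $e_i$ lies in $U$ for all $x\in X$ close enough to $x_0$. Otherwise compactness would give a second point of $X$ on $x_0+\mathbb Re_i$.

Repeating this argument $t$ times, we find an interior point $x$ from which any $t$ moves along such vectors end in $U$. The first $t$ draws are all of this kind with probability at least $(1-p)^t$. So $T^t(x,U)\ge(1-p)^t$, while $\pi(U)$ can be made arbitrarily small. ∎

**Corollary 5.1.** *Let $p=N^{1-N}$ for $\Omega_N$ with $N\ge3$. For large $n$, let $p=e^{-cn\log n}$ for $\mathrm{Sep}_n$ and $p=e^{-cn^3\log n}$ for $\mathrm{PPT}_n$. Whatever directions are used, the following hold.*

1. *At least $1/(2p)$ steps are needed to come within distance $1/2$ of $\pi$ from all interior starting points.*
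2. *An estimate $d_{TV}(T^t(x,\cdot),\pi)\le A\alpha^t$ valid for all such points and all $t$ requires $\alpha\ge1-p$.*
3. *With fewer than $1/p$ directions, the chain has an absorbing boundary point, and no such estimate holds with $\alpha<1$.*

*Proof.* The first two statements follow from Proposition 5.1 and Theorems 3.1, 3.2 and 4.2. If $l<1/p$, no vector is free at $x_0$. The same proof then shows that the supremum equals $1$ for every $t$. ∎

## 6. Concluding Remarks

For each of the three sets, the general bound of [4] can be lowered to a number of directions subexponential in $d$, but not to a polynomial. The exponents $1/4$, $1/2$ and $3/4$ reflect what a direction must record about a state in order to move it inward: one product vector, one vector, or one block row.

The lower bounds on convergence concern estimates that are uniform in the starting point, as those of [4] are. They are consistent with the polynomial mixing of coordinate hit and run from points well inside the body [12]; see also [9].

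We have not optimized the constants in Theorem 4.2, and its lower bound gives no information for small $n$. It remains open whether $\log\operatorname{acc}(\mathrm{PPT}_n)/(n^3\log n)$ has a limit, and how much of the gap of order $N\log N$ in Theorem 3.1 can be closed.
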